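# Extrapolated bagged filters: likelihood evaluation in polynomial time from unconditional simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bagged filter estimates the likelihood of a partially observed interacting system by reweighting independent simulations with the data near each observation. Small neighborhoods leave a bias, and large ones require exponentially many simulations. We show that this tradeoff can be avoided. The extrapolated bagged filter (EBF) is a fixed signed combination of unadapted bagged filters on many neighborhoods of logarithmic size. From $I$ trajectories simulated without reference to the data, it estimates the exact filter means with error $O(I^{-a})$ for some $a>0$, uniformly in the number of units $U$ and of times $N$. It estimates the exact log likelihood with error $O(UNI^{-a})$, and so reaches any prescribed accuracy in polynomial time. We prove this on general state spaces for two classes of models: local dynamics on any bounded-degree graph under conditional mixing, and weakly coupled continuous-time systems with long-range contacts. In one example the guarantee extends up to the coupling strength at which the problem becomes NP-hard. In another, the unadapted bagged filter needs $\exp(U^c)$ replicates whatever its neighborhoods. Without our locality or summability assumptions, no simulation-based algorithm has polynomial cost.

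## 1 Introduction

Plug-and-play methods carry out inference for a partially observed Markov process using only a simulator of its latent dynamics. The particle filter is the standard example, but its cost grows exponentially with the number of interacting units (Bengtsson et al., 2008). The same is true of importance sampling from the unconditional process (Chatterjee and Diaconis, 2018). Without structural assumptions, other estimators of a normalizing constant face similar limits (Block and Shetty, 2026).

The usual remedy is localization. For the block particle filter, Rebeschini and van Handel (2015) bounded the error by a bias that decays with the radius of a block and a Monte Carlo term that grows exponentially with its volume. On a $d$-dimensional lattice with $I$ particles, balancing these gives at best $\exp\{-c(\log I)^{1/d}\}$. The iterated and twisted versions retain the blocking bias (Ning and Ionides, 2023; Ning, 2026).

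Ionides et al. (2023) proposed localizing only the weights. Their unadapted bagged filter (UBF) simulates independent trajectories of the whole system, ignoring the data, and then weights them separately around each observation. Every trajectory is a valid path of the model. For fixed neighborhoods, the asymptotic variance of the log likelihood estimate is polynomial in $UN$. The bound on its bias, however, is proportional to $UN$ and is not reduced by further simulation. They observed that no known general algorithm was both scalable and exact up to Monte Carlo error.

We show that the UBF ensemble already contains enough information to achieve both, under explicit mixing conditions. To our knowledge, this is the first polynomial bound for evaluating the exact likelihood of such systems from simulations that ignore the data. The observations need not be weakly informative, and the data need not come from the model.

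Our construction borrows from statistical physics and approximate counting. Inclusion–exclusion over small subsystems is the basis of numerical linked-cluster expansions (Rigol et al., 2006). Continuing a truncated series analytically is the method of Barvinok (2016), which Patel and Regts (2017) made polynomial by enumerating connected sets. On lattices, strong mixing is known to imply analyticity (Dobrushin and Shlosman, 1987) and convergent expansions in conditioning variables (Haller and Kennedy, 1996).

Our mixing assumption is the coupling independence of Chen and Zhang (2023). For finite spin systems with known interactions, it yields polynomial-time counting (Chen et al., 2025). Shao and Shi (2026) derived zero-free regions from it by an induction over separating shells, which we adapt. In our setting the interactions are unknown and the state space is arbitrary. No subsystem can be simulated on its own, and every coefficient carries Monte Carlo error. We therefore run the induction in an algebra of functions of the set of observations used. This shows that distant observations matter to an extent that decays exponentially in the *size of the smallest tree connecting them*, which is much stronger than decay in distance.

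Sec. 2 presents EBF and its theory for local dynamics. Sec. 3 treats continuous time and long-range coupling. Sec. 4 compares EBF with UBF and shows where the assumptions are sharp. Full proofs are in the supplement, Secs. S1–S4.

## 2 The extrapolated bagged filter (EBF)

A *site* is a pair $v=(u,n)$ in $V=(1{:}U)\times(0{:}N)$. The latent Markov process has coordinates $X_v$ in a standard Borel space. Each site with $n\ge1$ carries an observation $Y_v$. Given $X$, the observations are independent and the law of $Y_v$ depends only on $X_v$. Fix data $y^*$ and set $w_v(x)=f_{Y_v|X_v}(y_v^*\mid x)$, with $w_v\equiv1$ at time $0$. For $B\subset V$, define

$$
Z(B)=\mathbb E\prod_{s\in B}w_s(X_s),\qquad m_{v,h}(B)=\frac{\mathbb E\big[h(X_v)\prod_{s\in B}w_s(X_s)\big]}{Z(B)} .
$$

Thus $m_{v,h}(B)$ is the mean of $h(X_v)$ under $\pi^B$, the law of $X$ given the data on $B$. If $A_v$ is the set of sites preceding $v$ in lexicographic order, the log likelihood is

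$$
\ell=\log Z(V)=\sum_{v}\log m_{v,w_v}(A_v).
$$

Let $X^1,\dots,X^I$ be independent simulations of $X$, and put

$$
\hat m_{v,h}(B)=\frac{\sum_i h(X^i_v)\,W_B(X^i)}{\sum_i W_B(X^i)},\qquad W_B(x)=\prod_{s\in B}w_s(x_s). \tag{1}
$$

UBF estimates $m_{v,w_v}(A_v)$ by $\hat m_{v,w_v}(B_v)$ for a single neighborhood $B_v\subset A_v$.

EBF starts from Möbius inversion. For any set function $m$,

$$
m(A)=\sum_{S\subset A}\partial_Sm,\qquad \partial_Sm=\sum_{B\subset S}(-1)^{|S\setminus B|}m(B).
$$

It keeps the terms for which $S$ is small and closely grouped around $v$. Plain truncation need not converge uniformly in the dimension, so the retained terms are damped.

To measure grouping, give pairs of distinct sites symmetric lengths $l(v,s)\in[1,\infty]$ such that, for some $\Delta\ge2$,

$$
\textstyle\sum_{s\ne v}e^{-l(v,s)}\le\Delta\quad\text{for all }v. \tag{2}
$$

The *span* $c_v(S)$ is the least total length of a tree on a subset of $V$ containing $S\cup\{v\}$. Let $\xi_1,\xi_2,\dots$ be independent with $\mathbb P(\xi_1=j)=(1-e^{-\lambda})^j/(j\lambda)$ for $j\ge1$. Set $q_k=\mathbb P(\xi_1+\dots+\xi_k\le K)$. The EBF estimate of $m_{v,h}(A)$ is

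$$
\hat m^{\rm EBF}_{v,h}(A)=\sum_{S\subset A:\ |S|\le K,\ c_v(S)\le L}q_{|S|}\;\partial_S\hat m_{v,h}. \tag{3}
$$

---

**EBF. Extrapolated bagged filter.**

**input:** simulator for $X$; evaluator for the weights $w_v$, with values in $[Q^{-1},Q]$; lengths $l$; replicates $I$; order $K$; span limit $L$; damping parameter $\lambda$

**algorithm:**

1. Simulate independent trajectories $X^1,\dots,X^I$ and evaluate every $w_v(X_v^i)$.
2. For each observed site $v$, compute (1) with $h=w_v$ for all $B\subset A_v$ with $|B|\le K$ and $c_v(B)\le L$.
3. Combine these by (3), and let $\hat p_v$ be the point of $[Q^{-1},Q]$ nearest to the result.

**output:** $\hat\ell=\sum_v\log\hat p_v$

---

The coefficients in (3) depend on neither the simulations nor the data. EBF accesses the model through the same array of measurement weights as UBF.

### 2.1 EBF theory

**Assumption A1.** $Q^{-1}\le w_v\le Q$ for all $v$.

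**Assumption A2.** There is a graph $G$ on $V$, of maximum degree at most $\Delta$, such that $X$ has a density proportional to $\prod_D\psi_D(x_D)$ with respect to a product of probability measures $\nu_v$. The sets $D$ are cliques of $G$, and each $\psi_D$ is bounded and strictly positive.

A2 covers units that update independently, with bounded positive transition densities, given the previous states of their neighbors in a bounded-degree network. The bounds on $\psi_D$ do not enter our constants.

For $\Lambda\subset V$ and a configuration $\tau$ on $V\setminus\Lambda$, let $\pi_\Lambda^{B,\tau}$ be the law of $X_\Lambda$ given $\tau$ and the data on $B$. It has density proportional to $\prod_{D\cap\Lambda\neq\emptyset}\psi_D\prod_{s\in B\cap\Lambda}w_s$. We call the sites outside $\Lambda$ *pinned*.

**Assumption A3.** There is a $C_0\ge1$ with the following property. For all $B,\Lambda\subset V$ and all $\tau,\tau'$ that differ at one site, $\pi_\Lambda^{B,\tau}$ and $\pi_\Lambda^{B,\tau'}$ can be coupled so that the expected number of disagreeing sites is at most $C_0$.

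A1 is also assumed by Ionides et al. (2023). A3 takes the place of their conditional mixing assumption, but it is required for all subsets of the data and all pinnings. It holds for every dataset and every $Q$ if $\sum_{D\ni v}(|D|-1)\operatorname{osc}(\log\psi_D)\le c<2$ for all $v$, by Dobrushin's argument (Georgii, 2011, Ch. 8). Sec. 4.2 verifies it up to a phase transition.

**Theorem 1.** *Suppose A1–A3. Give the edges of $G$ length $1$ and all other pairs infinite length. There are positive constants $a,C,\lambda,\gamma,k_0$, depending only on $(Q,\Delta,C_0)$, such that EBF with $K=\lfloor k_0\log I\rfloor$ and $L=\gamma K$ satisfies*

$$
\Big(\mathbb E\big|\hat m^{\rm EBF}_{v,h}(A)-m_{v,h}(A)\big|^2\Big)^{1/2}\le C\,I^{-a},\qquad
\Big(\mathbb E\big|\hat\ell-\ell\big|^2\Big)^{1/2}\le C\,UN\,I^{-a}. \tag{4}
$$

*This holds for all $U,N,I$, every observed site $v$, every $A\subset V$ and every $|h|\le1$. Computing $\hat\ell$ from the weights takes at most $C\,UN\,I^{3/2}$ arithmetic operations.*

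*Proof.* Combine Proposition S1 (Sec. S1) with Proposition S2 (Sec. S2). In outline, we write $m_{v,h}(B)$ as a sum of terms that depend on $B\cap\Gamma$ and decay exponentially in the span of $\Gamma$. Suppose each observation is retained independently with probability $z$. The average of $m_{v,h}$ is then a polynomial in $z$, bounded in a complex neighborhood of $[0,1]$ that does not depend on the dimension. The coefficients $q_k$ continue this polynomial from $z=0$ to $z=1$. The bias falls exponentially in $K$, and the Monte Carlo error grows only exponentially in $K$. ∎

Taking $I\ge(2CUN/\delta)^{1/a}$ gives $|\hat\ell-\ell|\le\delta$ with probability at least $3/4$, at a cost polynomial in $UN/\delta$. Different choices of $A$ in (4) give prediction, filtering and smoothing means. For these, the number of replicates does not grow with $U$ or $N$.

## 3 Continuous time and long-range coupling

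When units interact in continuous time, every unit can affect every other between two observations. The transition density then fails to factorize, so A2 does not hold and neither does the product form assumed for block particle filters. Metapopulation models also commonly allow direct contact between distant units.

Let the observation times be $1,\dots,N$, and let the initial states of the units be independent. Each pair $\{u,u'\}$ has contacts at the times of an independent Poisson process of rate $J_{uu'}$. At a contact, the states of the two units are updated jointly by an arbitrary Markov kernel, which might describe infection or migration. Bounded state-dependent contact rates are obtained by thinning. Between contacts, the units follow independent Markov dynamics, which may vary with time. Let $P_{u,n}$ be the transition kernel of unit $u$ from time $n-1$ to $n$ in the absence of contacts.

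### 3.1 EBF theory for contact models

**Assumption B1.** There are $\varepsilon\in(0,1)$ and probability measures $\nu_{u,n}$ such that $\varepsilon\nu_{u,n}\le P_{u,n}(x,\cdot)\le\varepsilon^{-1}\nu_{u,n}$ for all $u,n,x$.

**Assumption B2.** For some $p\in(0,1)$, we have $\sum_{u'}J_{uu'}^{\,p}\le J_0$ for all $u$.

Since $\varepsilon$ is arbitrary, individual units may mix slowly. On a $d$-dimensional lattice, B2 allows any summable power law, that is, small rates proportional to $|u-u'|^{-\alpha}$ with $\alpha>d$.

**Theorem 2.** *For every $(Q,\varepsilon,p)$ there is a $J_0>0$ such that A1, B1 and B2 imply the conclusions of Theorem 1, with constants depending only on $(Q,\varepsilon,p)$. The lengths are $1$ between $(u,n)$ and $(u,n+1)$, $\log(1/J_{uu'})$ between $(u,n)$ and $(u',n)$, and infinite otherwise.*

*Proof.* See Sec. S3. Over a long block of time, an isolated unit nearly forgets its starting state, even given its data. We treat contacts and failures to forget as rare defects. A cluster expansion then supplies the hypothesis of Proposition S1. ∎

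The operation count assumes that each site's neighbors are listed in order of length.

## 4 Examples

All four examples have $N=1$, and the proofs are in Sec. S4. In the lower bounds, a *plug-and-play algorithm* may simulate $X_0$, call the simulator of $X_1$ from any initial state, evaluate measurement densities, and perform unlimited computation. It has no other access to the dynamics.

### 4.1 A ferromagnet on which UBF is not polynomial

Place the units on a connected vertex-transitive graph of degree $\Delta$. Let $X_1\in\{\pm1\}^U$ be independent of $X_0$, with probabilities proportional to $\exp(\beta\sum_{u\sim u'}x_ux_{u'})$, where $\beta=1/(10\Delta)$. Take the coordinates of $X_0$ independent. Let $\mathbb P(Y_u=y\mid x_u)\propto e^{x_uy}$ for $y=\pm1$, and let all observations equal $+1$.

**Proposition 1.** *A1–A3 hold with constants depending only on $\Delta$. Let $I\ge2$, and suppose that balls of radius $r$ contain at least $2\lceil10\log I\rceil$ units. For every ordering of the units and every deterministic choice of neighborhoods,*

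$$
\ell-\mathbb E\,\hat\ell^{\rm UBF}\ge\tfrac1{50}\,(30\Delta)^{-2r}\,U .
$$

To have bias at most $1$, UBF therefore needs $\exp\{c(\log U)^d\}$ replicates on a $d$-dimensional torus, and $\exp(U^c)$ replicates on large vertex-transitive expanders. EBF needs polynomially many in both cases.

### 4.2 The computational threshold

Take a graph of maximum degree $k\ge3$, with one unit for each vertex and one for each edge. At time $0$, the vertex units hold independent uniform signs $\sigma_u$. At time $1$, each edge unit $uu'$ independently draws a sign with mean $\theta\sigma_u\sigma_{u'}$. All other coordinates are independent uniform signs. A sign $x$ is reported as $y=\pm1$ with probability $(1+\vartheta xy)/2$. Here $\theta,\vartheta\in(0,1)$ are fixed and rational.

**Proposition 2.** *If $\theta<1/(k-1)$, then A1–A3 hold for every $\vartheta$, uniformly over graphs and datasets. If $\theta>1/(k-1)$ and $\vartheta$ is close enough to $1$, then unless $\mathrm{NP}=\mathrm{RP}$ no algorithm estimates $\ell$ within $\delta$, with probability $3/4$, in time polynomial in $U/\delta$. This is so even if the algorithm is given the complete model.*

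On this family, reweighting unconditional simulations thus reaches the same threshold as the best algorithm with full knowledge of the dynamics.

### 4.3 Mixing without local interactions

**Proposition 3.** *Fix $d\ge2$. For arbitrarily large $U$, there is a pair of models on a box of $U$ units in $\mathbb Z^d$, with the same data and measurement densities, having the following properties.*

1. *A1 and A3 hold with constants depending only on $d$.*
2. *Given any subset of the data, conditioning on latent states at distance at least $\varrho$ from a site changes its law by at most $Ce^{-\varrho}$ in total variation.*
3. *Any plug-and-play algorithm that estimates $\ell$ within $1$, with probability $3/4$ under both models, needs $\exp\{c(\log U)^d\}$ simulator calls.*

Property 2 gives the conditional mixing assumption of Ionides et al. (2023) at every radius, with exponential decay. That assumption therefore cannot support a polynomial guarantee for any algorithm without some further structure, such as A2.

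### 4.4 Mean-field contacts

**Proposition 4.** *Fix $J_0>0$ and an even integer $k\ge2$. For every large even $U$, there is a pair of contact models, with the same data and measurement densities, satisfying A1 with $Q=4$, B1 for every $\varepsilon$, and $\sum_{u'}J_{uu'}\le J_0$. Any plug-and-play algorithm that estimates $\ell$ within $1$, with probability $3/4$ under both models, needs $c(k,J_0)\,U^{k-1}$ simulator calls.*

Since $k$ is arbitrary, Theorem 2 fails at $p=1$ for every plug-and-play algorithm, however weak the coupling.

## 5 Discussion

An unconditional ensemble of polynomial size will generally contain no trajectory that is plausible given all the data. Theorems 1 and 2 show that it nevertheless determines the likelihood and the local conditional means. It is enough for the ensemble to represent each small group of observations, since mixing controls how the groups combine. One stored ensemble can be reused for any dataset and measurement model satisfying the assumptions.

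These are complexity results, and we have not tested EBF numerically. The exponent $a$ supplied by the proofs can be extremely small, and the tuning parameters depend on the constants in the assumptions. The weights are signed, so EBF does not sample conditional trajectories. Our assumptions also do not cover the measles model of Ionides et al. (2023), whose measurement densities are not bounded below.

Two questions remain open. One is the best possible exponent, and how far adapted simulation can improve it. The other arises because the lower bounds in Sec. 4 use data that are atypical for the model. Such data occur when the likelihood is evaluated at a poor parameter value, but Theorem 2 might extend to $p=1$ for data generated by the model.

---

# Supplement

## S1 The extrapolation bound

The span is monotone in $S$, and it satisfies

$$
|S|\le c_v(S)+1,\qquad c_v(S\cup S')\le c_v(S)+c_v(S'),\qquad c_v(S)\le c_s(S)+c_v(\{s\}).
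$$

Fix $\kappa>0$. For a real function $f$ on the subsets of $V$, define

$$
\|f\|_v=\inf\ \max_{B\subset V}\ \sum_\Gamma e^{\kappa c_v(\Gamma)}|\phi_\Gamma(B)| .
$$

The infimum is over representations $f=\sum_\Gamma\phi_\Gamma$, indexed by sets $\Gamma$ of finite span, in which $\phi_\Gamma(B)$ depends only on $B\cap\Gamma$.

**Lemma S1.**

1. *The functions of finite norm form a finite-dimensional commutative Banach algebra, with $\|1\|_v=1$.*
2. *$\|f\|_v\le e^{\kappa c_v(\{s\})}\|f\|_s$. If $f(B)$ depends only on $B\cap H$, then $\|f\|_v\le e^{\kappa c_v(H)}\max|f|$.*
3. *Fix $H\subset V$. For $b\subset H$, write $B^b=b\cup(B\setminus H)$ and $f^b(B)=f(B^b)$. Then $\|f^b\|_s\le\|f\|_s$ for every $s$, and $\|f\|_v\le e^{\kappa c_v(H)}\max_{b\subset H}\|f^b\|_v$.*

*Proof.* The functional is homogeneous and subadditive, and it dominates $\max|f|$. For a product, assign $\phi_\Gamma\phi'_{\Gamma'}$ to $\Gamma\cup\Gamma'$ and use subadditivity of the span. Part 2 follows from the third span inequality and from the one-term representation. For part 3, substituting $B^b$ into a representation of $f$ gives a representation of $f^b$. Conversely, $f=\sum_b\mathbf 1\{B\cap H=b\}f^b$. Represent each $f^b$, enlarge every $\Gamma$ to $\Gamma\cup H$, and note that only one indicator is nonzero at each $B$. ∎

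**Lemma S2.** *Let $\omega(x,y)\ge0$ be defined on a finite set, with $\sum_y\omega(x,y)\le1/e$ for all $x$. The sum of $\prod\omega(\text{parent},\text{child})$ over all trees with a given root is at most $e$.*

*Proof.* Let $t_j$ be the largest such sum over trees of depth at most $j$. Then $t_0=1$ and $t_{j+1}\le\max_x\prod_y\{1+\omega(x,y)t_j\}\le e^{t_j/e}$. By induction, $t_j\le e$. ∎

**Proposition S1.** *Suppose A1 and (2). Suppose also that $\|m_{v,h}\|_v\le C_1$ for every observed site $v$ and every $|h|\le1$. Then the conclusions of Theorem 1 hold, with constants depending only on $(Q,\Delta,\kappa,C_1)$.*

*Proof.* Write $m=m_{v,h}=\sum_\Gamma\phi_\Gamma$, where $\sum_\Gamma e^{\kappa c_v(\Gamma)}|\phi_\Gamma(B)|\le2C_1$ for all $B$.

*Step 1: truncation in order.* Define

$$
P(z)=\sum_{S\subset A}z^{|S|}\partial_Sm=\sum_{B\subset A}z^{|B|}(1-z)^{|A\setminus B|}m(B)
=\sum_\Gamma\sum_{B\subset A\cap\Gamma}z^{|B|}(1-z)^{|A\cap\Gamma|-|B|}\phi_\Gamma(B).
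$$

Then $P(1)=m(A)$. Put $\varrho=|z|+|1-z|\ge1$, and let $\mathsf B$ contain each site of $A$ independently with probability $|z|/\varrho$. If $\varrho\le e^\kappa$, then

$$
|P(z)|\le\sum_\Gamma\varrho^{|\Gamma|}\,\mathbb E|\phi_\Gamma(\mathsf B)|\le2e^\kappa C_1. \tag{S1}
$$

Take $\lambda=4/\kappa$, $\alpha=1-e^{-\lambda}$ and $\beta=(1-e^{-\lambda}/2)/\alpha>1$. The probability generating function of $\xi_1$ is $\varphi(\zeta)=-\lambda^{-1}\log(1-\alpha\zeta)$.

For $|\zeta|\le\beta$, the number $1-\alpha\zeta$ has positive real part and modulus in $[e^{-\lambda}/2,2]$. So $\varphi(\zeta)$ lies within $\lambda^{-1}\{(\log2)^2+\pi^2/4\}^{1/2}<2/\lambda$ of $[0,1]$. Hence $|\varphi|+|1-\varphi|\le1+\kappa$, and (S1) bounds $P\circ\varphi$ on this disc.

The Taylor coefficients of $\varphi^k$ up to degree $K$ sum to $q_k$, and $q_k=0$ for $k>K$. Since $\varphi(1)=1$, Cauchy's estimates give

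$$
\Big|m(A)-\sum_{S\subset A,\,|S|\le K}q_{|S|}\partial_Sm\Big|\le\frac{2e^\kappa C_1}{\beta-1}\,\beta^{-K}. \tag{S2}
$$

*Step 2: truncation in span.* Let $x=\min\{1,\kappa/4\}$, so that $1+2x\le e^{\kappa/2}$. Let $\mathsf B'$ contain each site of $V$ independently with probability $x/(1+2x)$. Since $\partial_S\phi_\Gamma=0$ unless $S\subset\Gamma$,

$$
\begin{aligned}
\sum_{S:\,c_v(S)>L}x^{|S|}|\partial_Sm|
&\le\sum_{\Gamma:\,c_v(\Gamma)>L}\ \sum_{B\subset\Gamma}x^{|B|}(1+x)^{|\Gamma\setminus B|}|\phi_\Gamma(B)|\\
&=\sum_{\Gamma:\,c_v(\Gamma)>L}(1+2x)^{|\Gamma|}\,\mathbb E|\phi_\Gamma(\mathsf B')|\ \le\ 2C_1e^{\kappa/2}e^{-\kappa L/2}.
\end{aligned}
$$

Set $L=\gamma K$ with $\gamma=(2/\kappa)\log(\beta/x)$. Because $0\le q_k\le1$, the terms of (S2) with span above $L$ contribute at most $2C_1e^{\kappa/2}x^{-K}e^{-\kappa L/2}=2C_1e^{\kappa/2}\beta^{-K}$.

*Step 3: Monte Carlo error.* For $|B|\le K$, the error $\hat m(B)-m(B)$ is a ratio. Its denominator $I^{-1}\sum_iW_B(X^i)$ is at least $Q^{-K}$. Its numerator is the average of the independent variables $\{h(X_v^i)-m(B)\}W_B(X^i)$, which are centered and bounded by $2Q^K$. Its root mean square is therefore at most $2Q^{2K}I^{-1/2}$.

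By (2) and $l\ge1$, Lemma S2 applies to $\omega=(e^2\Delta)^{-l}$. So at most $e(e^2\Delta)^L$ trees through $v$ have length at most $L$. Each has at most $L+1$ vertices, so (3) involves at most $3e(3e^2\Delta)^L$ pairs $B\subset S$. With $\Theta=Q^2(3e^2\Delta)^\gamma$, the Monte Carlo error in (3) has root mean square at most $6e\,\Theta^KI^{-1/2}$.

*Step 4: balancing the errors.* Take $k_0=1/\{2\log(\beta\Theta)\}$ and $a=k_0\log\beta$. Then $\Theta^KI^{-1/2}\le\beta^{-K}\le\beta I^{-a}$, which proves the first bound in (4).

For the second bound, take $h=w_v/Q$. Projection onto $[Q^{-1},Q]$ does not increase the error, and the logarithm is $Q$-Lipschitz there. Minkowski's inequality then sums the $UN$ terms.

At each site, listing the pairs $B\subset S$ costs $\Theta^K$ times a polynomial in $K$. Each evaluation of (1) costs $O(I(K+1))$. Since $\Theta^K\le\beta^{-K}I^{1/2}$, the total is $O(I^{3/2})$ per site. ∎

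## S2 Local dynamics: Proof of Theorem 1

**Proposition S2.** *Under A1–A3, there is a $\kappa=\kappa(Q,\Delta,C_0)>0$ such that $\|m_{v,h}\|_v\le2$ for all $v$ and all $|h|\le1$.*

*Proof.* Let $Z_\Lambda^\tau(B)$ be the normalizing constant of $\pi_\Lambda^{B,\tau}$. An *increment at $v$ with free set $\Lambda$* is a function

$$
g(B)=\log Z_\Lambda^{\tau'}(B)-\log Z_\Lambda^{\tau}(B),
$$

where $v\notin\Lambda$ and $\tau,\tau'$ agree away from $v$. Distances are measured in $G$. Put $r_0=\lceil4C_0\rceil$.

*Step 1: a separating shell.* Fix an increment and a set $b\subset V$. Let $(X,X')$ be the coupling of $\pi_\Lambda^{b,\tau}$ and $\pi_\Lambda^{b,\tau'}$ given by A3. The shells around $v$ are disjoint. So for some $r\in1{:}r_0$, the shell $\Sigma=\{s\in\Lambda:\operatorname{dist}(s,v)=r\}$ satisfies

$$
\mathbb E\,\#\{s\in\Sigma:X_s\ne X_s'\}\le1/4. \tag{S3}
$$

Let $\Lambda'=\{s\in\Lambda:\operatorname{dist}(s,v)>r\}$. A clique that meets $\Lambda'$ contains only sites at distance at least $r$ from $v$. Suppose we additionally pin $\Lambda\setminus\Lambda'$. The law on $\Lambda'$ and its normalizing constant then depend on the new values only through their restriction $x$ to $\Sigma$, and they are the same for $\tau$ and $\tau'$. Write $Z'_x(B)$ for this constant.

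If $B$ and $b$ agree on $\Lambda\setminus\Lambda'$, integrating first over $\Lambda'$ gives $Z_\Lambda^\tau(B)/Z_\Lambda^\tau(b)=\mathbb E[Z'_{X_\Sigma}(B)/Z'_{X_\Sigma}(b)]$. The same holds for $\tau'$ and $X'$. Therefore

$$
g(B)-g(b)=\log\mathbb E\,\frac{Z'_{X'_\Sigma}(B)}{Z'_{X'_\Sigma}(b)}-\log\mathbb E\,\frac{Z'_{X_\Sigma}(B)}{Z'_{X_\Sigma}(b)} . \tag{S4}
$$

*Step 2: distant data have little effect.* For $\tau,\tau'$ differing only at $v$, sum the total variation distances between the marginals of $\pi_\Lambda^{B,\tau}$ and $\pi_\Lambda^{B,\tau'}$ over all sites of $\Lambda$ farther than $R$ from $v$. Let $\epsilon_R$ be the supremum of this sum over $B,\Lambda,v,\tau,\tau'$. By A3, $\epsilon_R\le C_0$.

For $R\ge r_0$, use Step 1 with $b=B$. Condition on the shell, and change its disagreeing values one at a time. Each change contributes at most $\epsilon_{R-r_0}$, so (S3) gives $\epsilon_R\le\epsilon_{R-r_0}/4$. Hence $\epsilon_R\le C_04^{-\lfloor R/r_0\rfloor}$. This recursion follows Chen et al. (2025).

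Adding $s\in\Lambda$ to $B$, or removing it, multiplies $Z_\Lambda^\tau(B)$ by $\pi_\Lambda^{B,\tau}(w_s^{\pm1})\in[Q^{-1},Q]$. It therefore changes $g$ by at most $Q^2$ times the total variation distance at $s$. Sites outside $\Lambda$ have no effect. So, for every $B$,

$$
\sum_{s:\,\operatorname{dist}(s,v)>R}|g(B\triangle\{s\})-g(B)|\le Q^2\epsilon_R .
$$

Now suppose that $B$ and $B'$ agree within distance $R$ of $v$. Form $B_t$ from $B$ by switching each site of $B\triangle B'$ independently with probability $t$. The last display, applied to $B_t$, bounds $|\frac{d}{dt}\mathbb E g(B_t)|$. Integrating over $[0,1]$ gives

$$
|g(B)-g(B')|\le Q^2\epsilon_R. \tag{S5}
$$

*Step 3: induction in the algebra.* Set $\eta=1/(20\Delta^{r_0})$. Choose an integer $R\ge r_0$, depending only on $(Q,\Delta,C_0)$, such that $Q^2\epsilon_{R-r_0}\le\eta/4$. Let $H_v$ be the ball of radius $R$ around $v$, and set $\kappa=\Delta^{-R-1}\log(5/4)$. Then $e^{\kappa c_v(H_v)}\le5/4$ and $e^{\kappa r_0}\le5/4$.

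We prove by induction on $|\Lambda|$ that every increment at $v$ satisfies

$$
\|g-g(\,\cdot\cap H_v)\|_v\le\eta. \tag{S6}
$$

If $\Lambda$ is empty, then $g=0$. Otherwise fix $b\subset H_v$, write $B^b=b\cup(B\setminus H_v)$, and take the shell that Step 1 provides for $b$. With $F_x(B)=\log Z'_x(B^b)-\log Z'_x(b)$, identity (S4) reads

$$
g^b-g(b)=\log\mathbb E\exp F_{X'_\Sigma}-\log\mathbb E\exp F_{X_\Sigma}. \tag{S7}
$$

This vanishes if $\Sigma$ is empty. If it is not, then $|\Lambda'|<|\Lambda|$. When $x$ and $x'$ differ only at $s\in\Sigma$, there is an increment $g'$ at $s$, with free set $\Lambda'$, such that

$$
F_{x'}(B)-F_x(B)=\big[g'(B^b)-g'(B^b\cap H_s)\big]+\big[g'(B^b\cap H_s)-g'(b)\big].
$$

The first bracket has $\|\cdot\|_s\le\eta$, by induction and Lemma S1(3). The second depends only on $B\cap H_s$. Its two arguments agree within distance $R-r_0$ of $s$, so (S5) bounds it by $\eta/4$. Lemma S1(2) gives

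$$
\|F_{x'}-F_x\|_v\le\tfrac54\big(\eta+\tfrac54\cdot\tfrac\eta4\big)\le2\eta .
$$

Subtracting one fixed $F_{x^0}$ from every $F_x$ leaves (S7) unchanged. Since $|\Sigma|\le\Delta^{r_0}$, we may thus assume that $\|F_x\|_v\le1/10$ for all $x$.

By the power series, the exponential is $e^{1/10}$-Lipschitz on this ball. Both averages in (S7) lie within $e^{1/10}-1$ of $1$, where the logarithm is $(2-e^{1/10})^{-1}$-Lipschitz. Also $e^{1/10}/(2-e^{1/10})<5/4$. Using (S3),

$$
\|g^b-g(b)\|_v\le\tfrac54\cdot2\eta\cdot\tfrac14=\tfrac58\eta .
$$

This holds for every $b\subset H_v$. By Lemma S1(3), the left side of (S6) is at most $\frac54\cdot\frac58\eta<\eta$, which completes the induction.

*Step 4: conditional means.* Take $\Lambda=V\setminus\{v\}$, and let $g_x$ be the increment for changing the value at $v$ from a fixed state to $x$. For $b\subset H_v$, put $f_x=g_x^b-g_x(b)$. By (S6) and Lemma S1(3), $\|f_x\|_v\le1/10$. Since $B^b$ and $b$ agree at $v$,

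$$
m_{v,h}^b=\frac{\pi^b\big[h(X_v)\exp f_{X_v}\big]}{\pi^b\big[\exp f_{X_v}\big]} .
$$

The numerator has norm at most $e^{1/10}$, and the denominator is within $e^{1/10}-1$ of $1$. So $\|m^b_{v,h}\|_v\le5/4$, and Lemma S1(3) gives $\|m_{v,h}\|_v\le25/16$. ∎

## S3 Contact models: Proof of Theorem 2

We use the following theorem of Kotecký and Preiss (1986). Consider a finite set of polymers $\gamma$, with activities $\zeta(\gamma)$ and a reflexive symmetric incompatibility relation $\not\sim$. Let $\Xi$ be the sum of $\prod\zeta(\gamma)$ over pairwise compatible families. Suppose that $a_1,a_2\ge0$ satisfy

$$
\sum_{\gamma'\not\sim\gamma}|\zeta(\gamma')|\,e^{a_1(\gamma')+a_2(\gamma')}\le a_1(\gamma)\quad\text{for all }\gamma. \tag{S8}
$$

Then $\log\Xi=\sum_{\mathcal C}\Phi(\mathcal C)$. The sum is over *clusters*, which are sets of polymers connected under $\not\sim$, and $\Phi(\mathcal C)$ depends only on the activities in $\mathcal C$. Moreover, for every $\gamma$,

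$$
\sum_{\mathcal C\not\sim\gamma}|\Phi(\mathcal C)|\exp\sum_{\gamma'\in\mathcal C}a_2(\gamma')\le a_1(\gamma). \tag{S9}
$$

We take $J_0\le1/e$, so the lengths are at least $1$ and (2) holds with $\Delta=2$. Fix $B$, and give weight $1$ to the sites outside $B$. We also allow one weight to be multiplied by $2+h$. All weights then lie in $[\bar Q^{-1},\bar Q]$, where $\bar Q=3Q$.

*Step 1: cells.* Divide time into blocks of integer length $T$. Complete the last block by repeating the dynamics of the final interval, without observations. A *cell* $(u,j)$ is unit $u$ over the interval $((j-1)T,jT]$. Let $M_{u,j}(x,dy)$ be the kernel of the isolated unit across the cell, including its $T$ weights. Put $\chi_{u,j}=M_{u,j}1$. By B1, $\sup\chi_{u,j}\le\varepsilon^{-2}\inf\chi_{u,j}$.

The Markov kernel $M_{u,j}/\chi_{u,j}$ is a product of $T$ kernels of the form $P_{u,n}(x,dy)f(y)/P_{u,n}f(x)$ with $f>0$. By B1, each dominates $\varepsilon^2$ times a probability measure that does not depend on $x$. Its rows are therefore within total variation $(1-\varepsilon^2)^T$ of one another.

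Let $\mu_{u,j}$ be the row at a fixed reference state, and let $\mu_{u,0}$ be the initial law. Put $z_{u,j}=\mu_{u,j-1}(\chi_{u,j})\ge\bar Q^{-T}$ and $\bar\chi_{u,j}=\chi_{u,j}/z_{u,j}$. Then

$$
\frac{M_{u,j}(x,dy)}{z_{u,j}}=\bar\chi_{u,j}(x)\,\mu_{u,j}(dy)+R_{u,j}(x,dy),\qquad \mu_{u,j-1}(\bar\chi_{u,j})=1. \tag{S10}
$$

Here $\bar\chi_{u,j}\le\varepsilon^{-2}$, and every row of $|R_{u,j}|$ has mass at most $2\varepsilon^{-2}(1-\varepsilon^2)^T$.

*Step 2: polymers.* A *bond* joins the cells $(u,j)$ and $(u',j)$ if this pair has a contact in block $j$. The probability of a given set of bonds is a constant times $\prod_{\rm bonds}(e^{TJ_{uu'}}-1)$. Given the bonds in a block, their connected components evolve independently. The weighted kernel of a component with $k$ cells, divided by the factors $z_{u,j}$ of these cells, has mass at most $\bar Q^{2Tk}$.

In each cell without a bond, expand (S10) into its two terms. A *defect* is either a bond or a cell in which the term $R$ is chosen. Cells occupied by no defect are *regular*. Two cells *touch* if they are equal or are consecutive cells of one unit, and two defects touch if some of their cells do. A *polymer* is a set of defects, connected under touching, in which no $R$-cell carries a bond. Polymers are incompatible if they touch.

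The kernel of a regular cell has rank one, so it separates the integral before it from the integral after it. Two consecutive regular cells contribute $\mu_{u,j-1}(\bar\chi_{u,j})=1$. The same is true at the initial and final times. Consequently,

$$
Z(B)=\text{const}\cdot\prod_{u,j}z_{u,j}\cdot\Xi, \tag{S11}
$$

where the constant does not depend on the weights. The activity $\zeta(\gamma)$ is obtained by composing the kernels of $\gamma$ in time order. Each maximal run of occupied cells of a unit starts from the measure $\mu$ of the preceding cell. It ends with the function $\bar\chi$ of the next cell, or with $1$ at the final time.

Thus $\zeta(\gamma)$ depends only on the weights in cells touching $\gamma$. A bond occupies two cells, and $e^{TJ}-1\le e^TJ$ for $J\le1$. Hence $|\zeta(\gamma)|\le\prod_{\alpha\in\gamma}\omega_\alpha$, where

$$
\omega_\alpha=2\varepsilon^{-4}(1-\varepsilon^2)^T\ \text{ for an $R$-cell},\qquad
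\omega_\alpha=\varepsilon^{-4}\bar Q^{4T}e^TJ_{uu'}\ \text{ for a bond}.
$$

*Step 3: convergence.* Give an $R$-cell size $6T$ and a bond size $6T+\log(1/J_{uu'})$. Let $\kappa=\min\{1-p,1/(6T)\}$ and $\tilde\omega_\alpha=\omega_\alpha e^{1+\kappa\,\mathrm{size}(\alpha)}$. By B2, the sum of $\tilde\omega_\alpha$ over the defects that can occupy a given cell is at most

$$
2e^2\varepsilon^{-4}(1-\varepsilon^2)^T+e^{2+T}\varepsilon^{-4}\bar Q^{4T}J_0 .
$$

Choose $T$, and then $J_0$, to make this at most $1/(6e)$.

A defect touches at most six cells, so the sum of $\tilde\omega$ over the defects touching it is at most $1/e$. Every polymer has a spanning tree under touching. By Lemma S2, the sum of $\prod_{\alpha\in\gamma}\tilde\omega_\alpha$ over the polymers touching a given defect is at most $e\cdot e^{-1}=1$. So (S8) holds with $a_1(\gamma)$ equal to the number of defects in $\gamma$, and $a_2(\gamma)$ equal to $\kappa$ times their total size.

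*Step 4: conditional means.* Let $v$ lie in the cell $(u,j)$. The quantity $2+m_{v,h}(B)$ is the ratio of the values of (S11) with and without the factor $2+h$ at $v$. In its logarithm, everything cancels except two kinds of terms.

- The terms from $z_{u,j}$ and $z_{u,j+1}$ are each at most $\log3$ in absolute value. They depend only on the cells touching $(u,j)$, whose span from $v$ is at most $3T$.
- The other terms come from clusters touching $(u,j)$. Each depends only on the part of $B$ in the cells touching the cluster. For each occupied cell, join these sites by a time path of length at most $3T$, and add one edge for each bond. The resulting graph is connected and contains $v$. The span is therefore at most the total size of the cluster.

Apply (S9), in both expansions, to the polymer consisting of the single $R$-cell $(u,j)$. The bounds hold for every $B$, so

$$
\|\log(2+m_{v,h})\|_v\le2e^{1/2}\log3+2<6 .
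$$

By Lemma S1(1), $\|m_{v,h}\|_v\le e^6+2$. Proposition S1 completes the proof. ∎

## S4 Proofs for the examples

The next lemma is a standard recursive coupling of the kind used by Chen and Zhang (2023). By the *coupling distance* between two laws we mean the least expected number of disagreeing sites. It is a metric.

**Lemma S3.** *Consider an Ising law on a graph of maximum degree $k$, with arbitrary fields and edge factors $1+t_{uu'}x_ux_{u'}$, where $|t_{uu'}|\le\theta<1/(k-1)$. Changing one pinned spin moves the conditional law by at most $kW$ in coupling distance, where $W=\theta/\{1-(k-1)\theta\}$.*

*Proof.* Pinned spins act as fields. Consider replacing a factor $1+tx_u$ by $1-tx_u$, where $|t|\le\theta$ and $u$ has at most $k-1$ free neighbors. Let $W_n$ be the supremum of the resulting distance over systems with at most $n$ free spins.

The log odds of $x_u$ change by at most $4\operatorname{artanh}\theta$, so its law changes by at most $\theta$ in total variation. Couple $x_u$ optimally. If the two values agree, so do the remaining conditional laws. If not, those laws differ by at most $k-1$ replacements of the same type. Thus $W_n\le\theta\{1+(k-1)W_{n-1}\}$, and so $W_n\le W$. Changing a pinned spin makes at most $k$ such replacements. ∎

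**Proof of Proposition 1.** A1 and A2 are clear, and A3 follows from Lemma S3. We use the FKG inequality (Fortuin et al., 1971): under a ferromagnetic Ising law with arbitrary fields, increasing functions have nonnegative covariance.

Fix a unit $v$, and write $A=A_v$ and $B=B_v$. Select one replicate with probability proportional to $W_B$, and let $\mu$ be its law. Then $\mathbb E\,\hat m_{v,h}(B)=\mu[h(x_v)]$. If $\mathsf R$ is the sum of $I-1$ independent copies of $W_B(X)$, then

$$
\frac{d\mu}{d\pi^\emptyset}(x)=I\,\mathbb E\,\frac{W_B(x)}{W_B(x)+\mathsf R}\le I .
$$

The weights are increasing in $x$, so $F=-d\mu/d\pi^A$ is increasing. For every unit $s$,

$$
e_s:=\pi^A(x_s)-\mu(x_s)=\operatorname{Cov}_{\pi^A}(x_s,F)\ge0 .
$$

Given all other spins, $x_s$ and $F$ have nonnegative covariance. The conditional mean of $x_s$ is $f_s=\tanh(\beta\sum_{s'\sim s}x_{s'}+\mathbf 1\{s\in A\})$, and hence $e_s\ge\operatorname{Cov}_{\pi^A}(f_s,F)$. We have $\tanh'\ge1/3$ on $[-0.1,1.1]$. So $f_s-(\beta/3)x_{s'}$ is increasing for each neighbor $s'$, and FKG gives

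$$
e_s\ge(\beta/3)\,e_{s'}. \tag{S12}
$$

Let $k=\lceil10\log I\rceil$, and let $H\subset A$ consist of $k$ units. For $s\in H$, we have $\pi^A(x_s)\ge\tanh0.9>0.71$. Under $\pi^\emptyset$, each spin has conditional mean at most $0.1$ given any of the others. Thus

$$
\pi^\emptyset\Big(\exp\sum_{s\in H}x_s\Big)\le(\cosh1+0.1\sinh1)^k\le e^{0.51k}.
$$

Jensen's inequality gives $\mu(\sum_Hx_s)\le\log I+0.51k\le0.61k$. So $e_s\ge0.1$ for some $s\in H$. By (S12), $e_v\ge0.1(\beta/3)^{2r}$ whenever $v$ has $k$ predecessors within distance $2r$.

A ball of radius $r$ contains at most $k$ units that lack such predecessors, since otherwise the last of them would have $k$. All these balls have the same size, which is at least $2k$. By double counting, at least $U/2$ units have such predecessors.

Finally, $e^{x_v}=\cosh1+x_v\sinh1\le e$. By Jensen's inequality, for every $v$,

$$
\mathbb E\log\hat m_{v,w_v}(B)-\log m_{v,w_v}(A)\le\log\frac{\mu(e^{x_v})}{\pi^A(e^{x_v})}\le-\frac{\sinh1}{e}\,e_v\le-0.4\,e_v .
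$$

Summing over $v$ proves the bound. ∎

**Proof of Proposition 2.** A1 is clear. A2 holds with $\Delta=2k$, each edge unit forming a clique with its endpoints.

For any data, any subset $B$ and any pinning, sum out the free edge units. This leaves an Ising law on the vertex spins with $|t_{uu'}|\le\theta$. Suppose $\theta<1/(k-1)$. Changing a pinned vertex spin is covered by Lemma S3. If a pinned edge unit is changed, couple its free endpoints arbitrarily and then apply Lemma S3 at most twice. In either case, at most $2+2kW$ vertex spins disagree on average. Given the spins, the free edge units are independent, and each can be coupled to agree unless one of its endpoints disagrees. So A3 holds with $C_0=(1+k)(2+2kW)$.

If all observations equal $-1$, the likelihood is a known multiple of $\sum_\sigma\prod_{uu'}(1-\theta\vartheta\sigma_u\sigma_{u'})$. This is the partition function of the antiferromagnetic Ising model with zero field. When $(k-1)\theta\vartheta>1$, that model has more than one Gibbs measure on the $k$-regular tree. Sly and Sun (2014) proved that in this regime there is no fully polynomial randomized approximation scheme on $k$-regular graphs unless $\mathrm{NP}=\mathrm{RP}$. ∎

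In the last two proofs, $X_1$ is independent of $X_0$, and the two models share the law of $X_0$. So $I$ simulator calls are no more informative than $I$ independent copies of $X_1$. If the two log likelihoods differ by more than $2$, a successful algorithm distinguishes the models with probability $3/4$. The two laws of the $I$ copies must then be at total variation distance at least $1/2$.

**Proof of Proposition 3.** Let $r$ be large, and put $M=r^d$ and $\delta=e^{-dr}$. Tile a box with $n_0=\lceil10e^r\rceil^d$ independent cubes of side $r$. In each cube, the signs have density $1\pm\delta g$ with respect to the uniform law, where $g=\operatorname{sign}(\bar x)\mathbf 1\{|\bar x|>1/4\}$ and $\bar x$ is the average over the cube. The choice of $\pm$ specifies the model. Take $w_u(x)=(1+x/2)/2$.

Under any data subset and any pinning, the law of the free sites in a cube is within $O(\delta)$, in total variation, of the product law obtained at $\delta=0$. This gives A3, since $M\delta$ is bounded. It also gives property 2, since the cubes are independent and have diameter less than $dr$.

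Let $\bar g$ be the mean of $g$ for independent signs of mean $1/2$. Hoeffding's inequality gives $\bar g\ge1-2e^{-M/32}\ge1/2$. Thus

$$
\ell^+-\ell^-=n_0\log\frac{1+\delta\bar g}{1-\delta\bar g}\ge n_0\delta\ge10 .
$$

Under the uniform law, $\mathbb P(g\ne0)\le2e^{-M/32}$. The laws of $I$ simulations are therefore within total variation $2In_0\delta e^{-M/32}\le C_dIe^{-M/32}$. Hence $I\ge c\,e^{M/32}$. Since $U=n_0M$, we have $M\ge c(\log U)^d$. ∎

**Proof of Proposition 4.** Take $M=U/2$ source units and $M$ receiver units, with contact rate $J_0/M$ between each source and each receiver. At time $1/2$, every source draws a uniform sign, and every receiver resets a counter to $0$ and its own sign to $+1$. There are no other isolated dynamics, so B1 holds for every $\varepsilon$.

At each of its next $k$ contacts, a receiver increases its counter and multiplies its sign by that of the source. At the $k$th contact it also multiplies its sign by $\pm1$, according to the model. Later contacts do nothing. Sources, and receivers whose counter equals $k$, have weight $(1+x/2)/2$, where $x$ is their sign. All other receivers have weight $1/2$.

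Let $\bar x$ be the average source sign, and let $q=\mathbb P\{\mathrm{Poisson}(J_0/2)\ge k\}$. Given the sources, the receivers are independent. Each reaches count $k$ with probability $q$, and its sign then has mean $\pm\bar x^k$. The likelihood is therefore

$$
2^{-U}\,\mathbb E'\big[(1\pm q\bar x^k/2)^M\big],
$$

where under $\mathbb E'$ the source signs are independent with mean $1/2$. Since $k$ is even, the expectation is at most $1$ in the second model. In the first, Jensen's inequality bounds it below by $(1+q2^{-k-1})^M$. So $\ell^+-\ell^->2$ for large $M$.

Two signs with means $\pm t$ have Hellinger affinity $\sqrt{1-t^2}\ge1-t^2$. The two laws of $X_1$ thus have affinity at least

$$
\mathbb E(1-\bar x^{2k})^M\ge1-M\,\mathbb E\,\bar x^{2k}\ge1-C_kM^{1-k},
$$

where the source signs are now uniform. For $I$ copies, the affinity is at least $1-C_kIM^{1-k}$. A total variation distance of at least $1/2$ requires affinity at most $\sqrt3/2$. Hence $I\ge c\,U^{k-1}$. ∎
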